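\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generic exactness and the size of the penalty parameter for nonsmooth
DC optimisation problems with equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the penalty parameter has to be for a typical nonsmooth DC
(difference of convex) optimisation problem with equality constraints. For arbitrary
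convex components, with no smoothness, semialgebraicity or constraint qualification, we
prove that the $\ell_1$ penalty function is exact after almost every affine perturbation
that leaves the problem feasible. For $d$ variables, $m$ constraints, $L$-Lipschitz
components and a random perturbation of size $\sigma$, the least exact penalty parameter
exceeds $t$ with probability at most $(2dmL/\sigma)^{C(d+m)}/t$. Up to the constant $C$,
the exponential factor is attained by two piecewise affine equality constraints, whereas
for inequality constraints a polynomial factor suffices. As an application, we show that
for almost every perturbation a steering exact penalty DCA either accumulates at an
infeasible critical point of the penalty term or converges to a critical point of the
problem with a bounded penalty parameter.
\end{abstract}

\section{Introduction}

Exact penalisation is a standard way of bringing nonconvex constraints into the DCA
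(Difference-of-Convex functions Algorithm; see the survey \cite{LeThiPham}). One adds
$c$ times the constraint violation to the objective function, linearises the concave
parts, and minimises the resulting convex majorant \cite{LeThiHuynhPham,LippBoyd}.
Nonsmooth DC \textit{equality} constraints, which describe nonsmooth dynamics and
complementarity conditions among other things, were treated in this way by Strekalovsky
\cite{Strekalovsky} and Dolgopolik \cite{Dolgopolik}. Both authors update $c$ by versions
of the steering rules of Byrd et al. \cite{BNW,BLN}. The method of \cite{Dolgopolik} was
extended to optimal control in \cite{Dolgopolik2}. Recent exact penalty methods for related
classes of problems can be found in \cite{HeLiuPan,XuPongZhang,Zuo}.

The convergence theory of \cite{Dolgopolik} is conditional in an essential respect. Limit
points are shown to be critical when the penalty parameter stays bounded. Boundedness, in
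turn, is proved only in the absence of equality constraints, and only if the iterates
converge to a point satisfying a linearised Slater condition. No such condition can hold for
an equality. Moreover, linearisation of equalities creates infeasible critical points, whose
constraint violation can be arbitrarily small even for a well-conditioned constraint mapping
(Example~\ref{ex:Trap}). This raises a basic question. Do nonsmooth DC equality constraints
typically admit a finite penalty parameter, and if so, how large is it?

For inequality constraints an answer goes back to Clarke \cite{Clarke}: the optimal value is
monotone in the right-hand side, so almost every right-hand side gives a calm problem. For
equalities there is no monotonicity, and the known generic results rest on theorems of Sard
type. They require data of high smoothness \cite{SpingarnRockafellar,ScholtesStohr} or
semialgebraic data \cite{DIL,BHP}. Probabilistic estimates of condition numbers are
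available for polynomial systems, in terms of their degrees \cite{BurgisserCucker}. For DC
functions Sard's theorem holds in the plane \cite{PavlicaZajicek}, but fails in higher
dimensions. In fact, with three variables and one equality the penalty function can be
inexact for almost every right-hand side in an interval (Example~\ref{ex:RHS}).

The aim of this paper is to answer the question for arbitrary DC data. In the spirit of
smoothed analysis \cite{SpielmanTeng}, we add a small random affine function to each
constraint. Theorem~\ref{thm:Main} shows that almost surely the penalty function becomes
exact, the nearly feasible spurious critical points disappear, and a nonsmooth linear
independence constraint qualification holds at every feasible point. The accompanying tail
bounds depend only on the dimensions, the size of the perturbation and the Lipschitz
constant of the convex components. They are exponential in the number of variables, and
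Theorem~\ref{thm:Lower} shows that this is unavoidable: two piecewise affine equalities can
force a parameter of the same exponential order with probability close to one. Thus
equalities are exponentially more expensive to penalise than inequalities. We also obtain a
generic convergence theorem for a steering exact penalty DCA (Theorem~\ref{thm:Generic}) that
allows equality constraints and assumes neither a constraint qualification, nor boundedness
of the parameter, nor convergence of the iterates.

The closest earlier work belongs to convex and integral geometry. Building on the cap
covering of Ewald, Larman and Rogers \cite{ELR} and on \cite{PavlicaZajicek2,PokornyRataj},
Fu, Pokorn\'y and Rataj \cite{FPR} proved that the pairs formed by a point and a tangent
plane of a DC graph make up a set of the expected Minkowski dimension. They used this fact
to intersect sets defined by DC functions in general position. The qualitative part of
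Theorem~\ref{thm:Main} (statement 3) is close to these results, and for one constraint it
essentially follows from them. Our covering is a functional version of the covering by
Macbeath regions used in \cite{ELR}; the idea of studying such regions together with their
polars appears in \cite{Arya}. To our knowledge, the quantitative estimates, the matching
lower bound and the consequences for the DCA are new. The lower bound adapts the idea of
Kaufman's singular map of a cube onto a square \cite{Kaufman}.

Section~\ref{sect:Regular} introduces the regularity conditions that we use.
Section~\ref{sect:Perturbed} contains the upper bounds and their application to the DCA.
The lower bound is proved in Section~\ref{sect:Lower}.

\section{Regular constraints of DC optimisation problems}
\label{sect:Regular}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $\vol$ for the
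Lebesgue measure, $N_A(x)$ for the normal cone, and
$M^\circ=\{p \mid \ip{p}{e}\le 1\ \forall e\in M\}$ for the polar of a set $M$. Consider
the problem
\[
  \text{minimise}\ f_0(x)\quad\text{subject to}\quad
  f_i(x)\le 0,\ i\in\mathcal I,\quad f_j(x)=0,\ j\in\mathcal E,\quad x\in A.
  \tag{$\mathcal P$}
\]
Here $f_k=g_k-h_k$ with convex $g_k,h_k\colon\R^d\to\R$, the sets $\mathcal I$ and
$\mathcal E$ partition $\{1,\dots,m\}$ with $m\ge1$, and $A$ is a nonempty compact convex
set. We normalise the problem so that $A\subseteq\B$. Let $L_1\ge1$ be such that for each
$k$ the sum of the Lipschitz constants of $g_k$ and $h_k$ on $2\B$ is at most $L_1$. Put
$F=(f_1,\dots,f_m)$, denote the feasible set by $\Omega$, and let
\[
  \varphi(x)=\sum_{i\in\mathcal I}\max\{f_i(x),0\}+\sum_{j\in\mathcal E}|f_j(x)|,
  \qquad \Phi_c=f_0+c\varphi .
\]
The \textit{least exact penalty parameter} $c_*\in[0,+\infty]$ is the infimum of those
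$c\ge0$ for which $\min_A\Phi_c=\min_\Omega f_0$. We set $c_*=0$ if $\Omega=\emptyset$.

A \textit{selection at $x$} is a family $V=(w_k,v_k)_{k=0}^m$ with
$w_k\in\partial g_k(x)$ and $v_k\in\partial h_k(x)$. Let $T(V)$ be the $m\times d$ matrix
with rows $w_k-v_k$, $1\le k\le m$. The exact penalty DCA of \cite{Dolgopolik} works with the
functions
\begin{align*}
  \Gamma(z,x,V)&=\sum_{i\in\mathcal I}\max\{g_i(z)-h_i(x)-\ip{v_i}{z-x},\,0\}\\
  &\quad+\sum_{j\in\mathcal E}\max\{g_j(z)-h_j(x)-\ip{v_j}{z-x},\
   h_j(z)-g_j(x)-\ip{w_j}{z-x}\},\\
  Q_c(z,x,V)&=g_0(z)-h_0(x)-\ip{v_0}{z-x}+c\,\Gamma(z,x,V).
\end{align*}
As functions of $z$, they are convex majorants of $\varphi$ and $\Phi_c$, respectively, with
equality at $z=x$.

\begin{definition}[\cite{Dolgopolik}]
A point $x\in A$ is \textit{critical for $\varphi$} if it minimises $\Gamma(\cdot,x,V)$ on
$A$ for some selection $V$ at $x$. It is \textit{critical for $(\mathcal P)$} (with parameter
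$c$) if it is feasible and minimises $Q_c(\cdot,x,V)$ on $A$ for some selection $V$ at $x$.
\end{definition}

Criticality for $(\mathcal P)$ is preserved when $c$ increases, and criticality with some
parameter is equivalent to a multiplier rule \cite[Sect.~2]{Dolgopolik}.

The two expressions in $\Gamma$ that correspond to an equality have a nonnegative sum, so
they are never both negative. In place of Slater's condition, we ask that a short step remove
most of the violation.

\begin{definition}
Let $\eps\in(0,1]$. The constraints are \textit{$\eps$-regular} if for any $x\in A$ with
$\varphi(x)\le\eps$ and any selection $V$ at $x$ there exists $z\in A$ such that
\begin{equation}\label{eq:Regular}
  \Gamma(z,x,V)\le\tfrac14\varphi(x),\qquad |z-x|\le\varphi(x)/\sqrt\eps .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:Exact}
If the constraints are $\eps$-regular, then no point with $0<\varphi(x)\le\eps$ is critical
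for $\varphi$, and $c_*\le 2L_1/\eps$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:Regular}. For the second, let
$\Omega\ne\emptyset$ and $x\in A$. If $\varphi(x)\le\eps$, apply \eqref{eq:Regular}
repeatedly. Since $\varphi(z)\le\Gamma(z,x,V)$, this gives a sequence converging to a feasible
point, and $\dist(x,\Omega)\le\frac43\varphi(x)/\sqrt\eps$. If $\varphi(x)>\eps$, use
$\dist(x,\Omega)\le2$. In both cases $\dist(x,\Omega)\le2\varphi(x)/\eps$. It remains to note
that $f_0$ is $L_1$-Lipschitz on $A$.
\end{proof}

The value of $\eps$ is not controlled by the usual conditioning of $F$.

\begin{example}\label{ex:Trap}
Let $x=(s,t)\in A=\B$ and $0<\tau<1/5$. Consider two equalities with $g_1=s-\tau$, $h_1=0$,
$g_2=t$ and $h_2=4|s|$. The problem is feasible, and $F$ is a bi-Lipschitz homeomorphism of
the plane with constants independent of $\tau$. However, for the selection at the origin with
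$v_2=0$ one has
\[
  \Gamma((s,t),0,V)=|s-\tau|+\max\{t,4|s|-t\}\ge|s-\tau|+2|s|\ge\tau=\varphi(0).
\]
So the origin is an infeasible critical point of $\varphi$ with violation $\tau$.
\end{example}

We also use a pointwise condition. For $x\in A$ let $U(x)$ be the subspace of those
$e\in N_A(x)^\perp$ along which all the functions $g_k,h_k$, $0\le k\le m$, have two-sided
derivatives at $x$. On $U(x)$ one has $f_k'(x;e)=\ip{w_k-v_k}{e}$ for every selection.

\begin{definition}
A feasible point $x$ is \textit{nondegenerate} if the functionals $f_k'(x;\cdot)$, where
$k\ge1$ and $f_k(x)=0$, are linearly independent on $U(x)$.
\end{definition}

For smooth data and interior points of $A$ this is the linear independence constraint
qualification. In general it requires independence along the directions in which no kink of
the data is visible.

\section{Exact penalty functions for randomly perturbed problems}
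\label{sect:Perturbed}

\subsection{A description of the model and the main theorem}

Fix convex functions $\bar g_k,h_k\colon\R^d\to\R$, $0\le k\le m$, that are $L$-Lipschitz on
$2\B$, where $L\ge1$. Fix also $\sigma\in(0,1]$. From now on $(\mathcal P)$ is the problem with
\[
  g_0(x)=\bar g_0(x)+\ip{a}{x},\qquad
  g_k(x)=\bar g_k(x)+\ip{B_k}{x}-b_k,\quad 1\le k\le m.
\]
Here $B_k$ are the rows of $B\in\R^{m\times d}$, and all entries of $a$, $B$ and $b$ are
independent and uniformly distributed on $[-\sigma,\sigma]$. We take $L_1=2L+\sqrt d$. Upper
bounds on probabilities refer to the outer measure. Since the data are arbitrary, an almost
sure statement in this model holds for Lebesgue almost all $(a,B,b)$ in the whole space.

\begin{theorem}\label{thm:Main}
There is an absolute constant $C$ such that the following statements hold with
$\Lambda=(2dmL/\sigma)^{C(d+m)}$:
\begin{enumerate}
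\item for any $\eps\in(0,1]$ the constraints fail to be $\eps$-regular with probability at
most $\Lambda\eps$;
\item $\Pr(c_*>t)\le\Lambda/t$ for all $t>0$; in particular, $c_*$ is almost surely finite;
\item almost surely all feasible points are nondegenerate.
\end{enumerate}
\end{theorem}

The proof does not use the randomness of $a$, so the theorem also holds when the objective
function is left unperturbed.

\subsection{A discussion of the model}

It is not enough to perturb the right-hand sides. The following example uses the classical
construction of non-null sets of critical values, which goes back to Whitney \cite{Whitney}.

\begin{example}\label{ex:RHS}
In the open unit ball of $\R^3$ choose disjoint closed balls $D,D_0,\dots,D_{N-1}$ of radius
$r$ with $Nr^2>1$. This is possible for small $r$. Fix $\theta\in(1/N,r^2)$. Let $S_i$ be the
homothety of $\B$ onto $D_i$, and put $S_\omega=S_{\omega_1}\circ\dots\circ S_{\omega_n}$ for a
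word $\omega$ of length $|\omega|=n\ge0$. Take a smooth function $\chi$ supported in $\B$ with
$\chi=i/N$ on $D_i$ and $\chi=0$ on $D$. Take also a smooth $\beta\ge0$ supported in $D$ with
$\max\beta=1$. Define
\[
  f=\sum_\omega N^{-|\omega|}\,\chi\circ S_\omega^{-1},\qquad
  f_0=-\sum_\omega\theta^{|\omega|}\,\beta\circ S_\omega^{-1}.
\]
Terms with words of equal length have disjoint supports, so both series converge in $C^2$.
Hence $f$ and $f_0$ are DC. On $S_\omega(D)$ one has $f=\sum_j\omega_jN^{-j}$, and $f_0$
vanishes outside these balls. Let $b\in(0,1)$ be irrational, and minimise $f_0$ on $\B$
subject to $f=b$. This problem is feasible and has optimal value $0$. But for every $c$ one
has $\min_{\B}\Phi_c\le-\theta^n+cN^{-n}<0$ for large $n$. Thus $c_*=+\infty$.
\end{example}

\begin{remark}\label{rmk:Inequalities}
If $\mathcal E=\emptyset$, Clarke's monotonicity argument \cite{Clarke} gives the polynomial
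bound $\Pr(c_*>t)\le mL_1/(\sigma t)$. Indeed, fix $a$ and $B$, let $v(b)$ be the optimal
value, and put $\mathbf 1=(1,\dots,1)$. If $c_*>t$, then
$v(b+s\mathbf 1)<v(b)-ts<+\infty$ for some $s>0$. On each line
$\tau\mapsto b'+\tau\mathbf 1$ the function $v$ is nonincreasing, and its finite values differ
by at most $2L_1$. By the rising sun lemma, the values of $\tau$ at which this inequality
occurs form a set of measure at most $2L_1/t$. It remains to integrate over $b'$ in the $m$
lower facets of $[-\sigma,\sigma]^m$.
\end{remark}

\begin{remark}
(i) The order of $\eps$ in Theorem~\ref{thm:Main} is optimal. For the equality
$2|x|+Bx-b=0$ on $[-1,1]$, regularity fails whenever $-\eps\le b<0$.

(ii) Statement 3 is false for $C^1$ data in place of DC data, since the tangent planes of a
$C^1$ function of two variables can fill an open set \cite{Buczolich}.
\end{remark}

We split the proof of Theorem~\ref{thm:Main} into four lemmas. The first two cover $A$ by
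cells on which all the data are affine up to $O(\eps)$. The third estimates the probability
that some cell is both nearly feasible and nearly singular. The fourth derives regularity when
this does not happen.

\subsection{A covering adapted to the convex components}

Fix $\eps\in(0,1]$ and put $\delta=\sqrt\eps$. Define
\begin{gather*}
  \psi(x)=\tfrac12|x|^2+\dist(x,A)+\sum_{k=0}^m\big(g_k(x)+h_k(x)\big),\\
  M(x)=\{e\in\R^d\mid \psi(x+e)+\psi(x-e)-2\psi(x)\le\eps\}.
\end{gather*}
The set $M(x)$ is a symmetric convex body, and \textit{it does not depend on the
perturbation}. The quadratic term gives
\begin{equation}\label{eq:Ball}
  M(x)\subseteq\delta\B,\qquad \delta\B\subseteq\eps M(x)^\circ .
\end{equation}
We call the functions $\frac12|\cdot|^2$, $\dist(\cdot,A)$, $g_k$ and $h_k$ the
\textit{summands} of $\psi$. For a convex function $u$ and $q\in\partial u(x)$ let
$D_u(y,x,q)=u(y)-u(x)-\ip{q}{y-x}\ge0$. If $p$ is a sum of subgradients of the summands at $x$,
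then $D_\psi(\cdot,x,p)$ is the sum of the corresponding functions $D_u$. For any
$p\in\partial\psi(x)$ the second difference in the definition of $M(x)$ equals
$D_\psi(x+e,x,p)+D_\psi(x-e,x,p)$. Therefore, by convexity,
\begin{equation}\label{eq:Remainder}
  D_\psi(x+e,x,p)\le t\eps\qquad\forall e\in tM(x),\ t\in[0,1].
\end{equation}
We call $x,y\in A$ \textit{neighbours} if $x+\frac12M(x)$ and $y+\frac12M(y)$ intersect. In
this case $|x-y|\le\delta$.

\begin{lemma}\label{lem:Neighbours}
For any neighbours $x$ and $y$ the following statements hold:
\begin{enumerate}
\item $D_\psi(y,x,p)\le2\eps$ for all $p\in\partial\psi(x)$;
\item $M(y)\subseteq24M(x)$ and $y-x\in13M(x)$;
\item $\partial u(y)-\partial u(x)\subseteq9\eps M(x)^\circ$ for every summand $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=x+e/2=y+e'/2$ with $e\in M(x)$ and $e'\in M(y)$. Fix $p\in\partial\psi(x)$ and put
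$D=D_\psi(\cdot,x,p)$. This function is convex and nonnegative, and has the same second
differences as $\psi$. Hence $D\le2D(y)+\eps$ on $y+M(y)$. Since
$y=\frac23z+\frac13(y-e')$ and $D(z)\le\eps/2$, one gets
$D(y)\le\frac13\eps+\frac13(2D(y)+\eps)$. This proves statement 1, and shows that $D\le5\eps$
on $y+M(y)$.

Let $\xi\in M(y)$. Then $z\pm\xi/2\in y+M(y)$ and
$x\pm\xi/4=\frac12(z\pm\xi/2)+\frac12(x-e/2)$. Consequently,
$D(x+\xi/4)+D(x-\xi/4)\le5\eps+\eps/2\le6\eps$, and $\xi/24\in M(x)$ by convexity. Together
with $y-x=(e-e')/2$, this gives statement 2.

Now let $\xi\in M(x)$. Then $z+\xi/2\in x+M(x)$ and
$y+\xi/3=\frac23(z+\xi/2)+\frac13(y-e')$, so $D(y+\xi/3)\le3\eps$. Given
$q\in\partial u(x)$ and $q'\in\partial u(y)$, take $p$ to be $q$ plus subgradients of the other
summands. The vector $q'-q$ is a subgradient at $y$ of the function $D_u(\cdot,x,q)$, which lies
between $0$ and $D$. Hence $\ip{q'-q}{\xi/3}\le3\eps$, which is statement 3.
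\end{proof}

Near a kink the sets $M(x)$ are thin and their polars are long. Nevertheless, the total volume
of the rescaled polars is bounded independently of $\eps$.

\begin{lemma}\label{lem:Covering}
There is a finite family of points $x_i\in A$, independent of the perturbation, such that
every point of $A$ is a neighbour of some $x_i$, and the sets $M_i=M(x_i)$ satisfy
\begin{equation}\label{eq:DualVolume}
  \sum_i\vol(\eps M_i^\circ)\le(2^{13}d^2mL)^d .
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:DualVolume} for any family of points of $A$ for which the sets
$x_i+\frac12M_i$ are pairwise disjoint. By \eqref{eq:Ball}, such families then have bounded
cardinality, and a maximal one has the required property. We may take the perturbation to be
zero, so that $\psi$ is $7mL$-Lipschitz on $2\B$.

Let $\psi^*$ be the conjugate of $\psi$, and put $G(x,p)=\psi(x)+\psi^*(p)-\ip{p}{x}\ge0$. The
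set $P_i=\{p\mid G(x_i,p)\le\eps\}$ is the $\eps$-subdifferential of $\psi$ at $x_i$. For
$p\in P_i$ and $|e|=1$ one has $\ip{p}{e}\le\psi(x_i+e)-\psi(x_i)+\eps$. Hence
$P_i\subseteq8mL\,\B$.

\textbf{Part 1. The set $P_i$ contains a copy of the polar.} Fix $p\in\partial\psi(x_i)$, put
$D=D_\psi(\cdot,x_i,p)$, and let $e$ be a boundary point of $M_i$. Then
$D(x_i+e)+D(x_i-e)=\eps$. Changing the sign of $e$ if necessary, assume that
$D(x_i+e)\ge\eps/2$. The formula for the support function of the $\eps$-subdifferential
\cite[Thm.~XI.2.1.1]{HUL} gives
\[
  \max_{q\in P_i}\ip{q-p}{e}=\inf_{t>0}\frac{D(x_i+te)+\eps}{t}\ge\frac\eps2 .
\]
Here the inequality is obvious for $t\le1$ and follows from convexity for $t\ge1$. Comparing
support functions of symmetric sets, one obtains $P_i-P_i\supseteq\frac\eps2M_i^\circ$. By
John's theorem, $p_i+E\subseteq P_i\subseteq p_i+dE$ for some point $p_i$ and some ellipsoid $E$
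centred at the origin. Hence $2dE\supseteq\frac\eps2M_i^\circ$, and
\[
  p_i+2R_i\subseteq P_i,\qquad\text{where } R_i=\frac{\eps}{8d}M_i^\circ .
\]

\textbf{Part 2. The sets $p_i+R_i$ have bounded overlap.} Fix $p\in\R^d$ and put
$S=\{y\mid G(y,p)\le3\eps\}$. Suppose that $p\in p_i+R_i$, so that $p+R_i\subseteq P_i$. For
$e\in M_i$ one has
\[
  G(x_i+e,p)+G(x_i-e,p)\le2G(x_i,p)+\eps\le3\eps ,
\]
and therefore $x_i+M_i\subseteq S$. On the other hand, for $y\in S$ and $q\in R_i$ one has
\[
  \psi(y)\ge\psi(x_i)+\ip{p+q}{y-x_i}-\eps,\qquad
  \psi(x_i)\ge\psi(y)+\ip{p}{x_i-y}-3\eps .
\]
Adding these inequalities gives $\ip{q}{y-x_i}\le4\eps$, that is, $S\subseteq x_i+32dM_i$.

Thus $x_i+\frac12M_i$ lies in $S$ and occupies at least the fraction $(64d)^{-d}$ of its
volume. These sets are disjoint, so $p$ belongs to at most $(64d)^d$ of the sets $p_i+R_i$.
All of the latter lie in $8mL\,\B$. Hence $\sum_i\vol R_i\le(64d)^d(16mL)^d$, which is
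\eqref{eq:DualVolume}.
\end{proof}

\subsection{Singular points and the proof of the main theorem}

Let $K\ge1$. We call $y\in A$ \textit{$(\eps,K)$-singular} if there exist a selection $V$ at $y$
and a unit vector $\lambda\in\R^m$ such that
\begin{equation}\label{eq:Singular}
  T(V)^{\top}\lambda\in K\eps M(y)^\circ,\qquad |\ip{\lambda}{F(y)}|\le\eps,\qquad
  |f_k(y)|\le L_1\delta\ \text{ whenever }\lambda_k\ne0 .
\end{equation}
At each point $x_i$ from Lemma~\ref{lem:Covering} fix subgradients of the unperturbed functions.
They induce a selection $V_i$ of the perturbed problem for which $T_i:=T(V_i)=J_i+B$ and
$w_0-v_0=q_i+a$, with nonrandom $J_i$ and $q_i$.

\begin{lemma}\label{lem:Probability}
An $(\eps,K)$-singular point exists with probability at most
$(2dmLK/\sigma)^{C_1(d+m)}\eps$, where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
For each nonempty $I\subseteq\{1,\dots,m\}$ fix a $\delta$-net of the unit sphere of $\R^I$ with
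at most $(4m)^m\delta^{1-|I|}$ points. It can be obtained by projecting a grid on the surface of
the cube. Put $\kappa=200\sqrt m\,KL_1$, and recall that $L_1\ge3$.

\textbf{Part 1. Reduction to finitely many events.} Let $y,V,\lambda$ satisfy
\eqref{eq:Singular}. Let $x_i$ be a neighbour of $y$, let $I$ be the support of $\lambda$, and
let $\lambda'$ be a point of the net with $|\lambda'-\lambda|\le\delta$. For $e\in M_i$,
Lemma~\ref{lem:Neighbours} gives $e\in24M(y)$ and $|(T(V)-T_i)e|\le18\sqrt m\,\eps$. In
addition, $|T_ie|\le\sqrt m\,L_1\delta$. Therefore
\[
  |\ip{\lambda'}{T_ie}|\le(24K+18\sqrt m+\sqrt m\,L_1)\eps\le15\sqrt m\,KL_1\eps
  \qquad\forall e\in M_i .
\]
The same lemma gives $y-x_i\in13M_i$ and $|F(y)-F(x_i)-T_i(y-x_i)|\le2\eps$, since the
coordinates of the last vector are the differences $D_{g_k}-D_{h_k}$. Also
$|\ip{\lambda'}{F(y)}|\le(1+\sqrt m\,L_1)\eps$ by \eqref{eq:Singular}. Combining these estimates,
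one obtains
\begin{gather}
  (J_i+B)^{\top}\lambda'\in\kappa\eps M_i^\circ,\label{eq:EventB}\\
  |\ip{\lambda'}{F(x_i)}|\le\kappa\eps,\qquad |f_k(x_i)|\le2L_1\delta\quad\forall k\in I.
  \label{eq:Eventb}
\end{gather}

\textbf{Part 2. The probability of one event.} Fix $(i,I,\lambda')$ and put $s=|I|$. Some
coordinate of $\lambda'$ has absolute value at least $m^{-1/2}$. Conditioning on the other rows
of $B$ shows that $B^{\top}\lambda'$ has a density bounded by $(\sqrt m/\sigma)^d$. So
\eqref{eq:EventB} has probability at most $(\kappa\sqrt m/\sigma)^d\vol(\eps M_i^\circ)$.

For a given $B$, condition \eqref{eq:Eventb} confines $(b_k)_{k\in I}$ to the intersection of a
slab of width $2\kappa\eps$ with a ball of radius at most $\kappa\delta$. Its conditional
probability is therefore at most $(\kappa/\sigma)^s\eps\,\delta^{s-1}$.

Now sum the products of these bounds over $\lambda'$, $I$ and $i$. The factor $\delta^{s-1}$
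cancels the factor $\delta^{1-s}$ in the size of the net. By \eqref{eq:DualVolume}, the sum is at
most
\[
  2^m(4m)^m(\kappa/\sigma)^m(\kappa\sqrt m/\sigma)^d(2^{13}d^2mL)^d\,\eps ,
\]
which has the required form.
\end{proof}

\begin{lemma}\label{lem:Step}
Let $K=4mL_1$. If there are no $(\eps,K)$-singular points, then the constraints are
$\eps$-regular.
\end{lemma}

\begin{proof}
Let $x\in A$, $\varphi(x)\le\eps$, and let $V$ be a selection at $x$. If $\varphi(x)=0$, take
$z=x$. Otherwise, put $T=T(V)$, $t=\varphi(x)/(K\eps)\in(0,1]$ and
\[
  \mathcal K=\{u\in\R^m\mid u_i\le0,\ i\in\mathcal I,\quad u_j=0,\ j\in\mathcal E\}.
\]
Let $e$ minimise $\dist(F(x)+Te,\mathcal K)$ over $tM(x)$, and denote the minimal value by $r$.

Suppose that $r>0$. Put $u=F(x)+Te$, $\lambda_i=\max\{u_i,0\}/r$ for $i\in\mathcal I$, and
$\lambda_j=u_j/r$ for $j\in\mathcal E$. Then $\lambda$ is the gradient of
$\dist(\cdot,\mathcal K)$ at $u$, $|\lambda|=1$, and $\ip{\lambda}{u}=r$. The optimality of $e$
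gives $\ip{\lambda}{F(x)+Te'}\ge r$ for all $e'\in tM(x)$. Hence
\[
  t\,|\ip{\lambda}{T\xi}|<\ip{\lambda}{F(x)}\le\varphi(x)\qquad\forall\xi\in M(x),
\]
which yields the first two conditions in \eqref{eq:Singular}. The third one also holds. Indeed,
$|f_j(x)|\le\eps$ for $j\in\mathcal E$, while for $i\in\mathcal I$ with $\lambda_i>0$ one has
$-L_1\delta\le-(Te)_i<f_i(x)\le\eps$. So $x$ is singular, a contradiction.

Thus $F(x)+Te\in\mathcal K$. The two expressions occurring in $\Gamma(x+e,x,V)$ are
\[
  f_k(x)+(Te)_k+D_{g_k}(x+e,x,w_k)\quad\text{and}\quad -f_k(x)-(Te)_k+D_{h_k}(x+e,x,v_k).
\]
Furthermore, $\dist(x+e,A)$ is the remainder $D_u(x+e,x,0)$ of the summand $u=\dist(\cdot,A)$.
Hence \eqref{eq:Remainder} gives
\[
  \Gamma(x+e,x,V)+\dist(x+e,A)\le t\eps=\varphi(x)/K .
\]
Let $z$ be the projection of $x+e$ onto $A$. The function $\Gamma(\cdot,x,V)$ is
$mL_1$-Lipschitz on $2\B$, so $\Gamma(z,x,V)\le mL_1\varphi(x)/K=\varphi(x)/4$. Finally,
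$|z-x|\le|e|\le t\delta\le\varphi(x)/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Lemmas~\ref{lem:Probability} and \ref{lem:Step} give statement 1 with a constant
$\Lambda_1\ge1$ of the required form. For $t\ge2L_1$, Lemma~\ref{lem:Exact} with $\eps=2L_1/t$
gives $\Pr(c_*>t)\le2L_1\Lambda_1/t$. For smaller $t$ this inequality is trivial. Enlarging $C$,
one obtains statement 2.

Let $x$ be a degenerate feasible point, and put $W=\partial\psi(x)-\partial\psi(x)$. The
subdifferential of $\dist(\cdot,A)$ at $x$ is $N_A(x)\cap\B$, so $U(x)=W^\perp$. Fix a
selection $V$ at $x$. By degeneracy, there is a unit vector $\lambda$, supported on the active
constraints, such that $T(V)^{\top}\lambda$ lies in the linear span of $W$. Since $W$ is convex
and symmetric, $T(V)^{\top}\lambda\in KW$ for some integer $K\ge1$. For
$p,p'\in\partial\psi(x)$ one has
\[
  \ip{p-p'}{e}\le\psi(x+e)+\psi(x-e)-2\psi(x),
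\]
so $W\subseteq\eps M(x)^\circ$ for every $\eps$. Thus $x$ is $(\eps,K)$-singular for all
$\eps\in(0,1]$ with the same $K$. For each $K$, the existence of such a point has probability
zero by Lemma~\ref{lem:Probability}. This proves statement 3.
\end{proof}

\subsection{Boundedness of the penalty parameter and convergence of the DCA}

The algorithm below solves the same two convex subproblems as the method of
\cite{Dolgopolik}. Instead of the tests on Steps 2--4 of that method, it uses a single steering
test of the kind found in \cite{BLN,CGT}.

\medskip
\noindent\textbf{Algorithm 1.} Choose $x_0\in A$, $c_0>0$ and $\rho>1$. For $n=0,1,\dots$
perform the following steps.

\noindent\textbf{Step 1.} Choose a selection $V_n$ at $x_n$ and compute
$\theta_n=\varphi(x_n)-\min_A\Gamma(\cdot,x_n,V_n)$.

\noindent\textbf{Step 2.} Let $c_{n+1}$ be the first number $c$ in the sequence
$c_n,\rho c_n,\rho^2c_n,\dots$ for which
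\begin{equation}\label{eq:Test}
  \Delta_n(c):=\Phi_c(x_n)-\min_AQ_c(\cdot,x_n,V_n)\ge c\,\theta_n/2 .
\end{equation}

\noindent\textbf{Step 3.} Let $x_{n+1}$ be a minimiser of $Q_{c_{n+1}}(\cdot,x_n,V_n)$ on $A$.
\medskip

In the next theorem the strong convexity of $h_0$ can always be arranged by adding the same
quadratic function to $\bar g_0$ and $h_0$.

\begin{theorem}\label{thm:Generic}
Let $h_0$ be strongly convex. Almost surely, every run of Algorithm~1 (for any starting point
and any choice of parameters, subgradients and minimisers) has one of the following properties:
\begin{enumerate}
\item some limit point of $\{x_n\}$ is an infeasible critical point of $\varphi$;
\item the sequence $\{c_n\}$ is eventually constant, and $\{x_n\}$ converges to a nondegenerate
critical point of $(\mathcal P)$.
\end{enumerate}
\end{theorem}

The first alternative cannot be dropped, if only because the problem may be infeasible. The
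proof uses two lemmas. The first one is deterministic and follows the usual analysis of
steering rules.

\begin{lemma}\label{lem:DCA}
Step 2 of Algorithm~1 always terminates. If the constraints are $\eps$-regular, then the
following statements hold:
\begin{enumerate}
\item \eqref{eq:Test} is satisfied whenever $\varphi(x_n)\le\eps$ and $c\ge4L_1/\sqrt\eps$;
\item if no limit point of $\{x_n\}$ is an infeasible critical point of $\varphi$, then $c_n$
equals some $c$ for all large $n$, and all limit points are critical for $(\mathcal P)$ with
parameter $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
One has $\Delta_n(c)\ge0$, $0\le\theta_n\le\varphi(x_n)$, and
\[
  \Delta_n(c)\ge c\big(\varphi(x_n)-\Gamma(z,x_n,V_n)\big)-L_1|z-x_n|\qquad\forall z\in A .
\]
Taking for $z$ a minimiser of $\Gamma(\cdot,x_n,V_n)$ gives $\Delta_n(c)\ge c\theta_n-2L_1$. So
\eqref{eq:Test} holds if $\theta_n=0$ or $c\theta_n\ge4L_1$, and Step 2 terminates. Taking $z$
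from \eqref{eq:Regular} gives $\Delta_n(c)\ge(\frac34c-L_1/\sqrt\eps)\varphi(x_n)$, which proves
statement 1.

The selections $V_n$ are bounded and subdifferentials have closed graphs. Hence, along a
subsequence converging to a limit point $x$, we may assume that $V_n$ converges to a selection
$V$ at $x$. If $\theta_n\to0$ along this subsequence, then $x$ minimises $\Gamma(\cdot,x,V)$ on
$A$. Likewise, if $\Delta_n(c)\to0$, then $x$ minimises $Q_c(\cdot,x,V)$ on $A$.

Suppose that the parameter is increased on infinitely many iterations. Along these iterations
$\theta_n<4L_1/c_n\to0$, and eventually $\varphi(x_n)>\eps$ by statement 1. This produces an
infeasible limit point that is critical for $\varphi$, contrary to the hypothesis. So $c_n=c$
for large $n$, and then $\Phi_c(x_{n+1})\le\Phi_c(x_n)-\Delta_n(c)$. It follows that
$\Delta_n(c)\to0$, and $\theta_n\to0$ by \eqref{eq:Test}. Every limit point is therefore
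critical for $\varphi$, hence feasible, and hence critical for $(\mathcal P)$ with parameter $c$.
\end{proof}

\begin{lemma}\label{lem:Finite}
Almost surely, for every $c>0$ the problem $(\mathcal P)$ has only finitely many critical points
with parameter $c$.
\end{lemma}

\begin{proof}
It suffices to consider one integer $c$. We use the covering from Lemma~\ref{lem:Covering}, and
write $C'$ for constants independent of $\eps$ and of the perturbation. Let $y$ be critical
with parameter $c$ and selection $V$, and put $I=\{k\ge1\mid f_k(y)=0\}$. By subdifferential
calculus, there are $\alpha_k\in[0,1]$ and $\nu\in N_A(y)$ such that
\[
  -\nu\in\partial g_0(y)-v_0+c\sum_{k\in I}\alpha_k\big(\partial g_k(y)-v_k\big)
  +c\sum_{j\in\mathcal E}(1-\alpha_j)\big(\partial h_j(y)-w_j\big).
\]
In particular, $|\nu|\le(1+cm)L_1$, so $\nu/((1+cm)L_1)$ is a subgradient of $\dist(\cdot,A)$
at $y$.

Let $x_i$ be a neighbour of $y$. Replace the subgradients of $g_k$ and $h_k$ at $y$ by those
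fixed at $x_i$, and replace $\nu$ by $0$. By statement 3 of Lemma~\ref{lem:Neighbours}, the
total error lies in $C'\eps M_i^\circ$. So for some $\lambda\in[-c,c]^I$ one has
\begin{equation}\label{eq:CriticalCell}
  a+q_i+T_i^{\top}\lambda\in C'\eps M_i^\circ,\qquad |f_k(x_i)|\le L_1\delta\quad\forall k\in I .
\end{equation}
By \eqref{eq:Ball}, after enlarging $C'$ we may take $\lambda$ from a fixed $\delta$-net of
$[-c,c]^I$ with at most $C'\delta^{-|I|}$ points.

Let $Z_\eps$ be the number of triples $(i,I,\lambda)$ satisfying \eqref{eq:CriticalCell}. For a
given $B$, the two conditions concern the independent vectors $a$ and $b$. Hence each triple is
counted with probability at most $C'\vol(\eps M_i^\circ)\delta^{|I|}$. By
\eqref{eq:DualVolume}, the expectation of $Z_\eps$ is at most $C'$, and Fatou's lemma shows that
$\liminf_{s\to\infty}Z_{1/s}$ is almost surely finite ($s$ runs over the integers). For every
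$\eps$ the critical points are covered by $Z_\eps$ balls of radius $\sqrt\eps$. So their number
does not exceed this lower limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Generic}]
Almost surely the constraints are $\eps$-regular for some $\eps$, all feasible points are
nondegenerate, and the conclusion of Lemma~\ref{lem:Finite} holds. Consider a run that does not
have property 1. By Lemma~\ref{lem:DCA}, $c_n=c$ for large $n$, and all limit points lie in the
finite set of critical points with parameter $c$. The strong convexity of $h_0$ gives
\[
  \Phi_c(x_{n+1})+\mu|x_{n+1}-x_n|^2\le Q_c(x_{n+1},x_n,V_n)\le\Phi_c(x_n)
\]
for some $\mu>0$ and all large $n$. Hence $|x_{n+1}-x_n|\to0$, and the set of limit points is
connected. Being finite, it is a singleton.
\end{proof}

\begin{remark}
Suppose that the constraints are $\eps$-regular.

(i) The first alternative of Theorem~\ref{thm:Generic} does not occur if
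$\varphi(x_0)\le\eps/2$ and $c_0\ge4L_1/\eps$. Indeed, by induction $c_n=c_0$,
$\Phi_{c_0}(x_n)\le\Phi_{c_0}(x_0)$ and $\varphi(x_n)\le\varphi(x_0)+2L_1/c_0\le\eps$. Now apply
Lemma~\ref{lem:Exact}.

(ii) For the original method of \cite{Dolgopolik}, with its parameter $\eta_1$, the test on its
Step 3 and \eqref{eq:Regular} give $\varphi(x_{n+1})\le(1-\frac34\eta_1)\varphi(x_n)$ whenever
$0<\varphi(x_n)\le\eps$. We do not claim that this method keeps the parameter bounded.
\end{remark}

\section{A lower bound for two equality constraints}
\label{sect:Lower}

The proof of Theorem~\ref{thm:Main} takes a union bound over all cells, most of which are far
from optimal. In view of Remark~\ref{rmk:Inequalities}, one might expect $c_*$ itself to be of
polynomial size. We show that this is false.

\begin{theorem}\label{thm:Lower}
Let $d\ge3$ and $N\ge\max\{d,30\}$ be integers. There is a problem with $d$ variables, a linear
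objective function, a box $A\subseteq\B$, two piecewise affine equality constraints, no
inequality constraints and $L=N^{15}$, with the following property. For $\sigma=1$ the perturbed
problem is always feasible, and with probability at least $1-225/N^2$ one has
\[
  c_*\ge N^{d-2}/8 .
\]
\end{theorem}

The constraint mapping sends the part of $A$ where the objective function is small into a
narrow neighbourhood of a planar tree with $d-1$ generations. The leaves of the tree are
exponentially dense. A linear perturbation thickens each branch only in proportion to its
length, so the area of the image stays small. Each generation uses a new variable, which keeps
the Lipschitz constants of the convex components polynomial.

\begin{proof}
Put $n=d-1$, $H=N^5$ and $r_k=2N^{2-k}$ for $k\ge1$. We use the variable
$y=(y_0,\dots,y_n)=Hx$ and set
\[
  Y=[0,3]\times\prod_{k=1}^n[-r_k,r_k],\qquad A=Y/H .
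\]
One has $\|y\|_1\le5N$ on $Y$. Hence $A\subseteq\B$, and each linear term of the perturbation is
at most $5N/H$ in absolute value.

Let $G_0=\{0\}$. For $k\ge1$ let $G_k$ consist of $N^2+N+1$ equally spaced points of
$[-r_k,r_k]$, including the endpoints. Put $e_k=(1,0)$ for odd $k$ and $e_k=(0,1)$ for even $k$.
Write $t_+=\max\{t,0\}$ and $[t]_s=\max\{-s,\min\{t,s\}\}$. Define
\[
  s_k(y)=\Big(2r_k-H\sum_{j=0}^{k-1}\dist(y_j,G_j)\Big)_+,\qquad
  \bar F(y)=\sum_{k=1}^n[y_k]_{s_k(y)}\,e_k+\sum_{k=1}^2[y_k]_{(y_0-1)_+}\,e_k .
\]
The unperturbed problem is to minimise $y_0$ subject to $\bar F(y)=0$. The perturbed problem is
\[
  \text{minimise}\ \ y_0+\ip{a}{y}/H\quad\text{subject to}\quad \bar F(y)+By/H=b,\quad y\in Y .
\]

\textbf{Part 1. The convex components.} Say that a function has size $\ell$ if it is a
difference of two $\ell$-Lipschitz convex functions. Sizes add under sums, maxima and minima,
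because
\[
  \max\{g-h,g'-h'\}=\max\{g+h',g'+h\}-(h+h').
\]
Thus $\dist(y_j,G_j)$ has size $2N^2$, the function $s_k$ has size $2nHN^2$, and each coordinate
of $\bar F$ has size $n(1+4nHN^2)+3\le8N^9$. In the variable $x$ the size is
$8N^{14}\le N^{15}$.

\textbf{Part 2. Feasibility.} At points $y=(3,y_1,y_2,0,\dots,0)$ with $|y_1|,|y_2|\le2$ all
$s_k$ vanish, and $\bar F(y)=(y_1,y_2)$. The map $(y_1,y_2)\mapsto b-By/H$ sends $[-2,2]^2$ into
itself. It has a fixed point, and this point is feasible.

\textbf{Part 3. A nearly feasible point with $y_0=0$.} If $y_k\in G_k$ for all $k\ge0$, then
$\bar F(y)=\sum_{k=1}^ny_ke_k$. Let $B^{(j)}$ be the column of $B$ corresponding to $y_j$, and put
\[
  b^{(k)}=b-\sum_{j=1}^ky_j\big(e_j+B^{(j)}/H\big),\quad 0\le k\le n,\qquad b^{(n+1)}=b^{(n)}.
\]
For $k=1,\dots,n$ successively, let $y_k$ be a point of $G_k$ nearest to
$\ip{b^{(k-1)}}{e_k}$. We claim that $|\ip{b^{(k-1)}}{e_k}|\le r_k$ for $1\le k\le n+2$.

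For $k=1,2$ this follows from $1+r_1/H\le2=r_2$. Suppose that the claim holds for some
$k\le n$. The rounding error on step $k$ is then at most
$r_k/(N^2+N)=\frac{N}{N+1}r_{k+2}$. Since $e_{k+2}=e_k$ and $e_{k+1}\perp e_k$, one gets
\[
  |\ip{b^{(k+1)}}{e_{k+2}}|\le\frac{N}{N+1}\,r_{k+2}+\frac{r_k+r_{k+1}}{H}\le r_{k+2}.
\]
This proves the claim. The resulting point has objective value at most $5N/H$, and its
constraint violation is
\begin{equation}\label{eq:Leaf}
  \|b^{(n)}\|_1\le r_{n+1}+r_{n+2}\le4N^{2-d}.
\end{equation}

\textbf{Part 4. Feasible points with $y_0\le1$ are unlikely.} Fix $B$, and let $y\in Y$ with
$y_0\le1$. The second sum in $\bar F(y)$ vanishes. Let $k$ be the largest index with
$s_k(y)>0$, and put $k=1$ if there is no such index. For $1\le j<k$ let $\gamma_j\in G_j$ be
nearest to $y_j$, and put $\gamma=(0,\gamma_1,\dots,\gamma_{k-1},0,\dots,0)$.

If $s_k(y)>0$, then $y_0+\sum_{1\le j<k}|y_j-\gamma_j|<2r_k/H$. Consequently,
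$s_j(y)\ge2r_j-2r_k\ge r_j$ for $1\le j<k$, and these coordinates are not truncated. Therefore
\[
  \bar F(y)=\sum_{1\le j<k}y_je_j+te_k\ \text{ with }|t|\le r_k,\qquad \|y-\gamma\|_1\le3r_k .
\]
If all $s_j(y)$ vanish, the same relations hold with $k=1$ and $t=0$. In both cases
$\bar F(y)+By/H$ lies within $\ell_\infty$-distance $5r_k/H$ of the segment
\[
  \sum_{1\le j<k}\gamma_je_j+B\gamma/H+[-r_k,r_k]\,e_k .
\]
This neighbourhood is a rectangle of area at most $30r_k^2/H$. For a given $k$, the number of
possible $\gamma$ is
\[
  (N^2+N+1)^{k-1}\le(1+2/N)^NN^{2(k-1)}\le7.5\,N^{2(k-1)} .
\]
Since $r_k^2N^{2(k-1)}=4N^2$, all the rectangles together have area at most
$900\,nN^2/H\le900/N^2$. The vector $b$ is uniform on a square of area $4$ and is independent of
$B$. So a feasible point with $y_0\le1$ exists with probability at most $225/N^2$.

Outside this event the optimal value is at least $1-5N/H$. It exceeds the objective value of
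the point from Part 3 by at least $1/2$. By \eqref{eq:Leaf}, exactness of $\Phi_c$ requires
$4N^{2-d}c\ge1/2$, which completes the proof.
\end{proof}

\begin{remark}
Let $m=2$, $\sigma=1$, $d\ge3$ and $L\ge\max\{d,30\}^{15}$. Theorems~\ref{thm:Main} and
\ref{thm:Lower} show that the largest possible median of $\log c_*$, over all DC data, is of
exact order $d\log L$. The obstruction is not specific to the $\ell_1$ penalty function: in the
example, a point with exponentially small violation improves on the optimal value by a constant.
We do not know whether a single equality constraint can have the same effect.
\end{remark}

\end{document}
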